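# Which Relations Make Patterns Hard to Match?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relational pattern is a string of constants and variables, together with relations that the substituted words must satisfy. Its membership problem is known to be NP-hard for equality and for several other particular relations. We determine the complexity for *every* finite set of polynomial-time decidable relations, over every alphabet with at least two letters. The problem is in P if each relation is a Cartesian product of sets of words, and it is NP-complete otherwise. The dichotomy extends to the promise problem in which a relation may be relaxed to a larger one.

We further ask for which relations the problem is fixed-parameter tractable, whatever types the variables have. For the length of the word as the parameter, we answer this for all polynomial-time decidable relations. For the number of variables, we answer it for all automatic relations.

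## 1 Introduction

Patterns, introduced by Angluin [1], describe languages by strings of constants and variables. The only dependency they can express is that two parts of a word are equal. Geilke and Zilles [12] removed this limitation with *relational patterns*, whose variables may be tied together by the members of a fixed set $R$ of relations on words. Equal length and the pairing of RNA bases are their leading examples.

A learner that checks its hypotheses against data has to solve the membership problem, which is NP-complete for classical patterns [1, 15]. Geilke and Zilles conclude that it is NP-hard for every $R$ [12, Theorem 11]. That conclusion rests on repeated variables, and hence on the equality relation. It says nothing about the cost of the other relations in $R$. They also give polynomial-time algorithms for words of bounded length and for patterns with a bounded number of variables [12, Theorems 14 and 12], with the bound in the exponent. Two questions arise:

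(a) If variables are related only through $R$, which sets $R$ make membership hard?

(b) For which relations can the two bounds be removed from the exponent?

The closest work on (a) is that of Jansen, Nowotka, Pirotton, Wambsganz, and Wiedenhöft [14]. They prove NP-completeness in the erasing case for ten binary relations, including reversal, subsequence, and abelian equivalence, and leave further relations for future work. Equal-length constraints had been shown to be hard for subsequence matching in [9]. Concerning (b), classical patterns are W[1]-hard with respect to the length of the pattern and, in the erasing case, the length of the word [11, 23]. To our knowledge, no classification has been attempted for either question.

One might expect an intricate answer. Constraint satisfaction over a finite domain has many non-trivial tractable cases [7, 21, 24], and over infinite domains it has no dichotomy unless P = NP [6]. Relational patterns behave differently. We prove the following.

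(1) Membership is in P if all relations are products, that is, if they merely assign types to variables. *Any* other relation makes it NP-hard, even over two letters and with each variable in at most one constraint (Theorem 5). This contains the membership classification of [14], including its non-erasing part.

(2) Relaxing a relation $r$ to a larger relation does not help, unless the latter contains the whole product of the projections of $r$ (Theorem 8).

(3) With the word length as the parameter, a relation is fixed-parameter tractable for all choices of types if it is *$\epsilon$-separable*. Otherwise it is W[1]-hard together with finitely many two-element types (Theorem 10).

(4) With the number of variables as the parameter, a relation is fixed-parameter tractable for all choices of types if it has *bounded staircases*. Every other automatic relation is W[1]-hard together with one regular type (Theorem 12).

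The criteria in (3) and (4) are independent, as the following examples show. In the last two columns, types are permitted.

| Relation between $x$ and $y$ | No parameter | Word length | Number of variables |
|---|---|---|---|
| $x\ne y$ | NP-complete | FPT | FPT |
| $x$ is shorter than $y$ | NP-complete | FPT | W[1]-hard |
| $x=y\in\Sigma\cup\{\epsilon\}$ | NP-complete | W[1]-hard | FPT |
| equality, equal length, reversal | NP-complete | W[1]-hard | W[1]-hard |

## 2 Relational patterns and staircases

We fix a finite alphabet $\Sigma$ containing two distinct letters $a,b$. The empty word is $\epsilon$, a *factor* is a contiguous subword, and $[n]=\{1,\dots,n\}$. The $i$-th component of a tuple $t$ is $t[i]$. A problem is *fixed-parameter tractable* (FPT) in $k$ if inputs of size $N$ can be decided in time $\varphi(k)N^{O(1)}$ for a computable $\varphi$. ETH denotes the Exponential Time Hypothesis [13].

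**Definition 1 (Geilke and Zilles [12])** *Let $R$ be a set of relations over $\Sigma^*$. A* relational pattern *$(p,v_R)$ consists of a non-empty string $p$ of letters and pairwise distinct variables, and a set $v_R$ of* constraints *$(r,y_1,\dots,y_n)$, where $r\in R$ is $n$-ary and the $y_i$ are variables of $p$.*

*A* parse *of a word $w$ is a substitution $\theta$ of words for variables with $\theta(p)=w$. It is* valid *if $(\theta(y_1),\dots,\theta(y_n))\in r$ for each constraint. The problem $\mathrm{Mem}(R)$ asks, given $(p,v_R)$ and $w$, whether a valid parse exists.*

As in [12], repetitions of a variable are expressed by including equality in $R$, and a variable without constraints ranges over $\Sigma^*$. Unary relations are called *types*. If all constraints are polynomial-time decidable types, membership is decidable in polynomial time by the usual dynamic program, which records the prefixes of $w$ that each prefix of $p$ can generate.

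The *hull* $\widehat r$ of an $n$-ary relation $r$ is the Cartesian product of its $n$ projections. We call $r$ a *product* if $r=\widehat r$. For $I\subseteq[n]$, let $t\bowtie_I t'$ be the tuple that agrees with $t$ on $I$ and with $t'$ elsewhere.

**Definition 2** *A* staircase of height $h$ *in $r$ consists of a set $I\subseteq[n]$ and tuples $t_1,\dots,t_h\in r$ such that $t_i\bowtie_I t_j\notin r$ whenever $i<j$. The relation has* bounded staircases *if their heights are bounded.*

Up to the order of the indices, staircases are the semi-ladders of [10] in the complement of $r$.

**Lemma 3** *A relation is a product if and only if it has no staircase of height 2.*

*Proof.* Having no such staircase means being closed under all operations $\bowtie_I$, as products are. Conversely, let $r$ be closed and $t\in\widehat r$. Choose $t_i\in r$ with $t_i[i]=t[i]$. Starting from $t_1$, overwrite the $i$-th component with that of $t_i$, for $i=2,\dots,n$. This stays in $r$ and ends in $t$. □

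A relation may use all letters of $\Sigma$, so our reductions have no spare letters to serve as separators. A standard non-overlapping code takes their place. For a non-empty word $f$, let $W_f$ be the regular set of words that do not have $f$ as a factor.

**Lemma 4** *There are five distinct words $\diamond,\&,\#,\langle,\rangle$, called* markers, *each containing $f$, with the following property. In a word $w_0\mu_1w_1\cdots\mu_lw_l$ with markers $\mu_i$ and words $w_i\in W_f$, the displayed occurrences of markers are the only ones.*

*Proof.* Take $a^Kbfa^jb^{6-j}$ for $j\in[5]$, where $K=|f|+6$. These words have equal length, end in $b$, and contain $a^K$ only as a prefix. If two occurrences overlapped without coinciding, a non-empty proper suffix of a marker would be a prefix of a marker. It would end in $b$ and therefore begin with $a^K$, which is impossible. No occurrence lies inside a $w_i$. Thus each overlaps a displayed one and coincides with it. □

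A *gadget* is a pair $(p_i,w_i)$ of a pattern and a word of the above form that does not use $\diamond$. To *join* gadgets with disjoint sets of variables, we form $p_1\diamond\cdots\diamond p_s$ and $w_1\diamond\cdots\diamond w_s$. By Lemma 4, the parses of the joined word are exactly the combinations of parses of the individual gadgets. If only a fixed finite set of words is placed between markers, we take $f$ longer than all of them.

## 3 The membership problem

The main result of this section answers question (a).

**Theorem 5** *Let $R$ be a finite set of polynomial-time decidable relations. If every relation in $R$ is a product, then $\mathrm{Mem}(R)$ is in P. Otherwise it is NP-complete.*

*In fact, for any relation $r$ that is not a product, decidable or not, $\mathrm{Mem}(\{r\})$ is NP-hard on patterns in which each variable belongs to at most one constraint. Under ETH, it cannot be solved on these patterns in time $2^{o(|p|+|w|)}$.*

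For polynomial-time decidable relations the last bound is tight, since there are at most $2^{|p|+|w|}$ parses.

The difficulty is that we know only three facts about $r$: two tuples belong to it, and one mixture of them does not. Without types, a variable that has a choice between two words can generally take many unintended values as well, and $r$ may behave arbitrarily on those. We therefore use a gadget whose soundness does not depend on excluding such values.

**Lemma 6** *Fix a finite set $W_0$ of words with $a\in W_0$. Let $O_1,\dots,O_q$ be disjoint sets of at most $d$ variables each, called* options, *and let each of their variables $x$ have a* default *$\mathrm{def}(x)\in W_0$. Say that a substitution* obeys *an option if it gives all variables of that option their defaults. In polynomial time one can construct a gadget of length $O(q(d+1))$, containing these variables and some auxiliary ones, such that*

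1. *every parse obeys some option, and*
2. *every assignment of words from $W_0$ to $O_1\cup\dots\cup O_q$ that obeys some option extends to a parse in which the auxiliary variables are non-empty.*

*Proof.* For $O_j=\{x_1,\dots,x_l\}$, take fresh variables $z_0,\dots,z_l$ and put
$$P_j=z_0\#x_1\#z_1\cdots\#x_l\#z_l,\qquad T_j=a\#\mathrm{def}(x_1)\#a\cdots\#\mathrm{def}(x_l)\#a .$$
Let $Q$ be the concatenation of the words $\#u\#a$ for $u\in W_0$, and let $F=aQ^d$. The gadget is
$$p=P_1\,\&\,P_2\,\&\cdots\&\,P_q,\qquad w=T_1\,\&\,F\,\&\,T_2\,\&\,F\,\&\cdots\&\,T_q .$$

First, consider any parse. Number the occurrences of $\&$ in $w$ by $1,\dots,2q-2$, and give the two ends of $w$ the numbers $0$ and $2q-1$. Then $T_j$ lies between numbers $2j-2$ and $2j-1$. Let the $j$-th $\&$ of $p$ be matched to number $\pi_j$, and put $\pi_0=0$ and $\pi_q=2q-1$. For the least $j\ge1$ with $\pi_j\le2j-1$ we have
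$$2j-2\le\pi_{j-1}<\pi_j\le2j-1 .$$
Hence $P_j$ is matched to exactly $T_j$. Both contain the same number of markers $\#$, so the parse obeys $O_j$.

Second, let an assignment obey $O_j$. Match $P_j$ to $T_j$. Match $P_i$ to $T_i\&F$ if $i<j$, and to $F\&T_i$ if $i>j$. For $i\ne j$, the $l$-th variable of $O_i$ finds its value, enclosed in markers $\#$, in the $l$-th copy of $Q$. The auxiliary variables absorb the rest, and each receives at least a letter $a$. □

*Proof of Theorem 5.* Membership in NP is clear. For an $n$-ary $r\in R$, compute in polynomial time all tuples of $r$ that consist of factors of $w$, and let $D_1,\dots,D_n$ be the projections of this set. Replace each constraint $(r,y_1,\dots,y_n)$ by the conditions $\theta(y_i)\in D_i$. If $r$ is a product, the valid parses do not change. If all relations are products, dynamic programming finishes the task.

Now let $r$ not be a product. By Lemma 3, there are $t,t'\in r$ and $I$ with $\bar t=t\bowtie_I t'\notin r$. Let $W_0$ consist of $a$ and the components of $t$ and $t'$. We reduce from 3-colourability of a graph $(V,E)$, whose edges we orient arbitrarily.

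Each vertex $v$ has three options $O_{v,1},O_{v,2},O_{v,3}$. For each edge $(u,v)$ and each colour $c$, create a constraint $(r,y_1,\dots,y_n)$ on fresh variables with $\mathrm{def}(y_i)=\bar t[i]$. Put $y_i$ into $O_{u,c}$ if $i\in I$, and into $O_{v,c}$ otherwise. Apply Lemma 6 to each vertex and join the gadgets.

Given a valid parse, give each vertex $v$ a colour $c$ such that $O_{v,c}$ is obeyed. If both ends of an edge had colour $c$, the corresponding constraint would receive $\bar t\notin r$. So the colouring is proper.

Given a proper colouring, assign $t$ to the constraint for $(u,v)$ and $c$ if $u$ has colour $c$, and assign $t'$ otherwise. In particular, $t'$ is assigned if $v$ has colour $c$. All constraints hold, and at each vertex the option of its colour is obeyed. Lemma 6 yields a valid parse.

Finally, $|p|+|w|=O(|V|+|E|)$, and under ETH, 3-colourability cannot be decided in time $2^{o(|V|+|E|)}$ [13]. □

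**Corollary 7** *Let $R$ be a finite set of polynomial-time decidable relations. If variables may not be erased, membership is in P if $r\cap(\Sigma^+)^n$ is a product for every $n$-ary $r\in R$, and it is NP-complete otherwise.*

*Proof.* Apply the preceding proof to the relations $r\cap(\Sigma^+)^n$, and forbid $\epsilon$ in the dynamic program. The parse built from a colouring then erases no variable. □

In applications one might be content to enforce a relation approximately. For $r\subseteq r'$ of the same arity, let $\mathrm{Mem}(r,r')$ be the following promise problem on patterns over $\{r\}$. One must accept if there is a valid parse, and reject if there is none even after replacing $r$ by $r'$.

**Theorem 8** *Let $r\subseteq r'$, with $r$ decidable in polynomial time. If $\widehat r\subseteq r'$, then $\mathrm{Mem}(r,r')$ is solvable in polynomial time. Otherwise it is NP-hard, even if each variable belongs to at most one constraint.*

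For instance, equality stays hard when it is relaxed to the relation that forbids only the pair $(a,b)$.

To prove this, we use Label Cover with decoding from short lists, as is customary for promise constraints (*cf.* [4]). An instance is a bipartite graph with a map $\pi_e:[q]\to[q]$ for each edge $e=(u,v)$, where $u$ is on the left. A labelling $\lambda$ of the vertices *satisfies* $e$ if $\pi_e(\lambda(u))=\lambda(v)$. For every $\delta>0$ there is a $q$ for which it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\delta$ can [2, 3, 20].

*Proof.* If $\widehat r\subseteq r'$, use the sets $D_i$ from the proof of Theorem 5. Every parse that is valid for $r$ respects them, and every parse that respects them is valid for $r'$.

Otherwise, choose $\bar t\in\widehat r\setminus r'$ and $t_1,\dots,t_n\in r$ with $t_i[i]=\bar t[i]$. Note that $n\ge2$. Let $W_0$ consist of $a$ and the components of the $t_i$, and take a Label Cover instance for $\delta=1/n$.

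Each left vertex $u$ has options $O_{u,1},\dots,O_{u,q}$. Consider any right vertex $v$, edges $e_i=(u_i,v)$, and labels $c_i$, for $i\in[n]$, such that the values $\pi_{e_i}(c_i)$ are pairwise distinct. For each of these polynomially many choices, create a constraint $(r,y_1,\dots,y_n)$ on fresh variables, with $y_i\in O_{u_i,c_i}$ and $\mathrm{def}(y_i)=\bar t[i]$. Apply Lemma 6 to each left vertex and join the gadgets.

Suppose $\lambda$ satisfies all edges. In each constraint, at most one $i$ has $c_i=\lambda(u_i)$, because this implies $\pi_{e_i}(c_i)=\lambda(v)$. Assign $t_i$ to the constraint, or $t_1$ if there is no such $i$. Every option $O_{u,\lambda(u)}$ is obeyed, so there is a parse that is valid for $r$.

Conversely, let a parse be valid for $r'$. Label each left vertex $u$ so that $O_{u,\lambda(u)}$ is obeyed. At a right vertex, at most $n-1$ distinct values $\pi_e(\lambda(u))$ occur, since otherwise some constraint receives $\bar t$. Labelling each right vertex by its most frequent value satisfies a fraction of at least $1/(n-1)>\delta$ of the edges. □

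## 4 Words of bounded length

We turn to question (b). Here we regard types as a modelling choice that should remain free, and we ask which relations are tractable together with all types.

**Definition 9** *For $t_0\in r$, let $r|t_0$ be the set of all $t\in r$ that agree with $t_0$ in its non-empty components. The relation $r$ is* $\epsilon$-separable *if $r|t_0$ is a product for every $t_0\in r$.*

Every type is $\epsilon$-separable. A binary relation is $\epsilon$-separable if and only if it is a product or omits $(\epsilon,\epsilon)$.

This notion plays the role that weak separability plays for constraint satisfaction parameterized by solution size [8, 16], and the branching step below comes from there. The criteria differ, however. Boolean equality is weakly separable, whereas $\{(\epsilon,\epsilon),(a,a)\}$ is not $\epsilon$-separable. Its hardness is caused by the order of the variables in the pattern.

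**Theorem 10** *Let $m=|w|$.*

1. *If $R$ is a finite set of polynomial-time decidable $\epsilon$-separable relations, then $\mathrm{Mem}(R)$ is decidable in time $2^{O(m\log m)}N^{O(1)}$.*
2. *If an $n$-ary relation $r$ is not $\epsilon$-separable, then there is a set $T$ of at most $n+1$ types of the form $\{\epsilon,u\}$ such that $\mathrm{Mem}(\{r\}\cup T)$ is W[1]-hard in $m$. Under ETH, it cannot be decided in time $\varphi(m)N^{o(m/\log m)}$.*

Both of our parameterized lower bounds start from *binary CSP*. An instance consists of a graph with $\ell$ oriented edges and no isolated vertices, a number $h$ in unary, and a non-empty set $D_e\subseteq[h]^2$ for each edge $e$. One asks for values in $[h]$ for the vertices such that each edge $e$ receives a pair in $D_e$. This problem contains Clique and is therefore W[1]-hard in $\ell$. Marx [17] showed, already for the special case of partitioned subgraph isomorphism, that ETH excludes time $\varphi(\ell)N^{o(\ell/\log\ell)}$.

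We call the vertices and edges *items*, and put $D_v=[h]$ for each vertex $v$. A solution selects some $d_s\in D_s$ for every item $s$, subject to one equation for each incident pair $(v,e)$: the value $d_v$ equals the appropriate component of $d_e$. Each equation amounts to two *comparisons* of the form $g(d_s)\le g'(d_{s'})$, where $g$ and $g'$ map into $[h]$. There are $O(\ell)$ items and comparisons.

*Proof of Theorem 10.* For the first part, we search a tree whose nodes are assignments $\alpha$ of non-empty factors of $w$ to at most $m$ variables. The root is the empty assignment. Let $\alpha^0$ extend $\alpha$ by $\epsilon$.

If $\alpha^0$ violates a constraint, every valid parse extending $\alpha$ makes a further variable of that constraint non-empty. We branch over this variable and its value, in $O(m^2)$ ways, or abandon the node if $m$ variables are assigned already.

Otherwise, each constraint on a relation $r$ receives some $t_0\in r$ under $\alpha^0$. An extension of $\alpha$ satisfies the constraint exactly if it gives it a tuple in the product $r|t_0$. This is a separate condition on each unassigned variable: a word $u$ is allowed in place $i$ if replacing $t_0[i]$ by $u$ gives a tuple of $r$. Dynamic programming thus decides whether $\alpha$ extends to a valid parse. The tree has $2^{O(m\log m)}$ nodes.

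For the second part, fix $t_0\in r$ such that $r|t_0$ is not a product. For $t$ in the hull of $r|t_0$, let $\mathrm{supp}(t)$ be the set of places in which $t$ differs from $t_0$. In these places, $t_0$ is empty and $t$ is not. For $S\subseteq\mathrm{supp}(t)$, put $t_S=t\bowtie_S t_0$, which lies in the same hull.

We use two simple gadgets. The gadget $(x,u)$ *fixes* $x$ to $u$. For $u\ne\epsilon$, a *$u$-selector* for an item $s$ matches the concatenation of variables $x_{s,d}$, $d\in D_s$, all of type $\{\epsilon,u\}$, against $u$. Exactly one of these variables is non-empty, and we call its index $d_s$ *selected*.

*Case 1: $t_{\{i\}}\in r$ for all $t\in r|t_0$ and $i\in\mathrm{supp}(t)$.* Choose $t\notin r$ of minimal support in the hull of $r|t_0$. Its support is not empty. It is not a singleton $\{i\}$ either, since then $t=t'_{\{i\}}$ for some $t'\in r|t_0$. Choose distinct $i,j\in\mathrm{supp}(t)$.

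Give every vertex a $t[i]$-selector and every edge a $t[j]$-selector. For each other place $l$, fix one variable to $t[l]$. Whenever $d\in D_v$ and $d'\in D_e$ violate the equation of an incident pair $(v,e)$, add a constraint on $r$ with $x_{v,d}$ in place $i$, with $x_{e,d'}$ in place $j$, and with the fixed variables elsewhere. By minimality of $t$, this constraint fails exactly if both $d$ and $d'$ are selected. Valid parses of the joined gadgets therefore correspond to solutions.

*Case 2: $t_{\{i\}}\notin r$ for some $t\in r|t_0$ and $i\in\mathrm{supp}(t)$.* Choose such a pair with the support of $t$ minimal. Then
$$i\in S\subseteq\mathrm{supp}(t)\ \text{ and }\ t_S\in r\quad\text{imply}\quad S=\mathrm{supp}(t).\tag{1}$$
Since $t\ne t_{\{i\}}$, there is a $j\in\mathrm{supp}(t)\setminus\{i\}$. Let $u=t[j]$, and let $c$ be a letter different from the first letter of $u$.

Give every item a $t[i]$-selector. For each $l\notin\mathrm{supp}(t)$, fix one variable to $t_0[l]$. A *copy* of an item $s$ consists of fresh variables $y_{d,l}$ of type $\{\epsilon,t[l]\}$, for $d\in D_s$ and $l\in\mathrm{supp}(t)\setminus\{i\}$, and of one constraint on $r$ for each $d$. This constraint has $x_{s,d}$ in place $i$, the variables $y_{d,l}$ in the places $l$, and the fixed variables elsewhere. For each $l\ne j$, the variables $y_{d,l}$ are placed in a $t[l]$-selector of their own. It remains to place the variables $y_d:=y_{d,j}$. By (1), $y_{d_s}$ has the value $u$ in every valid parse.

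For each comparison $g(d_s)\le g'(d_{s'})$, take two fresh copies $(y_d)$, $(y'_d)$ of $s$, a fresh copy $(y''_d)$ of $s'$, and fresh variables $z_1,\dots,z_h$ of type $\{\epsilon,c\}$. Its gadget matches
$$\prod_{k=1}^{h}\Bigl[\Bigl(\prod_{g(d)=k}y_dy'_d\Bigr)\,z_k\,\Bigl(\prod_{g'(d)=k}y''_d\Bigr)\Bigr]\qquad\text{against}\qquad uucu .$$

In a valid parse of the joined gadgets, $y_{d_s}$, $y'_{d_s}$, and $y''_{d_{s'}}$ have the value $u$. Counting letters shows that the other variables of this gadget contribute a single $c$. Since $c$ commutes with no positive power of $u$, it must stand between the second and the third of these three variables. If $g(d_s)>g'(d_{s'})$, the second and third are the adjacent variables $y_{d_s}y'_{d_s}$, which is impossible. So all comparisons hold.

Conversely, given a solution, assign $t$ to the constraints of the selected indices and $t_0$ to all others. In each comparison gadget, give $z_{g(d_s)}$ the value $c$ and erase the other $z_k$. This is a valid parse.

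In both cases there are $O(\ell)$ gadgets, with words of constant length. Hence $m=O(\ell)$, and both lower bounds follow. □

In contrast to Theorem 5, the additional types cannot be dropped here.

**Proposition 11** *The equal-length relation $r$ is not $\epsilon$-separable, but $\mathrm{Mem}(\{r\})$ is FPT in $m=|w|$.*

*Proof.* The relation contains $(\epsilon,\epsilon)$ and is not a product. To decide membership, try the at most $2^m$ placements of the constants of $p$ in $w$. Each prescribes the total lengths of at most $m+1$ blocks of variables. Every connected component of the constraint graph has to be given one common length, and components with more than $m$ variables must be erased. Any other component matters only through the vector that counts its variables in each block. One component per vector suffices, since the lengths given to two components with the same vector can be added. The size of the remaining instance is bounded in terms of $m$. □

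## 5 Patterns with few variables

An $n$-tuple of words can be encoded as a word over $(\Sigma\cup\{\bot\})^n$ by padding its components on the right with $\bot$, up to any common length. A relation is *automatic* if the set of all encodings of its tuples is regular. Equality, equal length, the prefix order, and the lexicographic order are examples.

**Theorem 12** *Let $k$ be the number of variables in $p$.*

1. *If $R$ is a finite set of polynomial-time decidable relations with bounded staircases, then $\mathrm{Mem}(R)$ is FPT in $k$.*
2. *If $r$ is automatic and has unbounded staircases, then there is a regular type $W$ such that $\mathrm{Mem}(\{r,W\})$ is W[1]-hard in $k$. Under ETH, it cannot be decided in time $\varphi(k)N^{o(k/\log k)}$.*

Types have no staircase of height 2, so the first part allows any polynomial-time decidable types. Its proof keeps representative partial solutions, an idea due to Monien [18]. Their number is bounded by the Ramsey argument used for semi-ladders in [10].

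*Proof of the first part.* Write $p=u_0x_1u_1\cdots x_ku_k$ with $u_i\in\Sigma^*$. A *partial parse of shape $(j,l)$* is an assignment $\alpha$ to $x_1,\dots,x_j$ that maps $u_0x_1\cdots x_ju_j$ to the prefix of $w$ of length $l$. A *test* specifies, for each constraint $C$, a tuple $t_C$ of factors of $w$ of the appropriate arity. These tuples need not be consistent with each other. Let $t_C^\alpha$ result from $t_C$ by overwriting the places occupied by $x_1,\dots,x_j$ according to $\alpha$. We say that $\alpha$ *passes* the test if every $t_C^\alpha$ lies in the relation of $C$.

To *prune* a list of partial parses of one shape, scan it and keep an element exactly if it passes some test that all elements kept so far fail. Every test passed by an element of the list is then passed by a kept element.

First, few elements are kept. Let them be $\alpha_1,\dots,\alpha_s$, with witnessing tests $(t_{i,C})_C$. For $i<i'$, colour the pair $\{i,i'\}$ with a constraint at which $\alpha_i$ fails the test of $\alpha_{i'}$. On a set of indices whose pairs all have colour $C$, the tuples $t_{i,C}^{\alpha_i}$ form a staircase. There are at most $|R|k^n$ colours, where $n$ is the largest arity. By Ramsey's theorem, $s$ is bounded by a computable function of $k$.

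Second, pruning is efficient. Given a new $\alpha$, list for each $C$ the sets of kept elements that satisfy $C$ with a tuple $t_C$, as $t_C$ ranges over the polynomially many tuples with which $\alpha$ satisfies $C$. We keep $\alpha$ exactly if one set per constraint can be chosen so that their intersection is empty. The number of choices is bounded in terms of $k$.

Now, for $j=1,\dots,k$, extend the kept partial parses in all possible ways to $x_j$, and prune each shape. Suppose a valid parse $\theta$ extends a partial parse in the list being pruned. Its values define a test that this partial parse passes, and so some kept $\alpha$ of the same shape passes it too. Overwriting $\theta$ with $\alpha$ gives a valid parse. By induction, if there is a valid parse, one is found among the kept elements of shape $(k,|w|)$. □

The second part follows from the next two lemmas. The first does not require $r$ to be automatic. For example, it applies to reversal, with the tuples $(a^i,a^i)$.

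**Lemma 13** *Suppose that, for a fixed non-empty word $f$, staircases of height $h$ in $r$ with all components in $W_f$ can be computed in time polynomial in $h$. Then both lower bounds of Theorem 12 hold for $\mathrm{Mem}(\{r,W_f\})$.*

*Proof.* Given a binary CSP instance, compute such a staircase $I,t_1,\dots,t_h$. For each comparison $g(d_s)\le g'(d_{s'})$, create a constraint $(r,y_1,\dots,y_n)$ on fresh variables of type $W_f$. If $i\in I$, then $y_i$ belongs to $s'$, and its intended value for $d\in D_{s'}$ is $t_{g'(d)}[i]$. Otherwise $y_i$ belongs to $s$, and its intended value for $d\in D_s$ is $t_{g(d)}[i]$.

Let $x_1,\dots,x_l$ be the variables belonging to an item $s$, with intended values $u_{d,1},\dots,u_{d,l}$ for $d\in D_s$. The gadget of $s$ matches
$$z\,\langle x_1\#\cdots\#x_l\rangle\,z'\qquad\text{against}\qquad\prod_{d\in D_s}\langle u_{d,1}\#\cdots\#u_{d,l}\rangle ,$$
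where $z,z'$ are fresh. Words in $W_f$ contain no marker. Hence the parses that respect the types are exactly those that give all $x_i$ their intended values for one $d_s\in D_s$.

Join the gadgets. The constraint of a comparison receives $t_{g'(d_{s'})}\bowtie_I t_{g(d_s)}$. It holds if the two indices are equal and fails if $g(d_s)>g'(d_{s'})$. Comparisons come in opposite pairs, so all constraints hold exactly if all equations do. There are $O(\ell)$ variables. □

It remains to exclude that an automatic relation has high staircases only among very long words. Comb-shaped families of words are known from the study of infinite cliques in automatic graphs; see [5] and the references there. Our hypothesis supplies only finite staircases, and we use an induction over the ideals of a finite monoid.

**Lemma 14** *Every automatic relation $r$ with unbounded staircases satisfies the hypothesis of Lemma 13.*

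*Proof.* Fix a set $I$ that admits staircases of unbounded height. Write $(\Sigma\cup\{\bot\})^n=A\times B$, where $A$ comprises the places in $I$. Let $\eta$ be a morphism from $(A\times B)^*$ onto a finite monoid $M$, and let $F\subseteq M$ be such that $\eta^{-1}(F)$ is the set of encodings of tuples in $r$. For $x\in A^*$ and $y\in B^*$ of equal length, $\eta(x,y)$ is the value of the word with tracks $x$ and $y$.

Write $\alpha\le\beta$ if $\mu\alpha\nu\in F$ implies $\mu\beta\nu\in F$ for all $\mu,\nu\in M$. This preorder is compatible with multiplication. We also use the *stability* of finite monoids [19]. If $\beta=\beta_1\beta_2$, then $M\beta_1M=M\beta M$ implies $\beta_1\in\beta M$, and $M\beta_2M=M\beta M$ implies $\beta_2\in M\beta$.

Call a pair $(\alpha,\beta)\in M^2$ *realizable* if for every $h$ there are words $x_1,\dots,x_h\in A^*$ and $y_1,\dots,y_h\in B^*$ of one common length with
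$$\eta(x_i,y_i)=\alpha\ \text{ for all } i,\qquad \eta(x_i,y_j)=\beta\ \text{ for all } i<j .$$
Call it *pumpable* if, possibly after reversing the numbering, these words can be taken to be
$$x_i=x^{\triangleleft}(x^+)^{i-1}x^0(x^-)^{h-i}x^{\triangleright},\qquad y_i=y^{\triangleleft}(y^+)^{i-1}y^0(y^-)^{h-i}y^{\triangleright}.\tag{2}$$
Here the ten words on the right are independent of $h$, the two prefixes have equal length, and the six middle words have equal length. Both notions are invariant under mirroring all words, and under exchanging $A$ and $B$ while reversing the numbering.

*It suffices to find a pumpable pair with $\alpha\not\le\beta$.* In that case, choose $\mu,\nu$ with $\mu\alpha\nu\in F$ and $\mu\beta\nu\notin F$, and attach words with these values to the two ends of (2). Then $(x_i,y_i)$ encodes some $t_i\in r$, and $(x_i,y_j)$ encodes $t_i\bowtie_I t_j$. This gives staircases computable in polynomial time. A factor of length $l$ of a word in (2) occurs already with both exponents at most $l+1$. So the components of all these staircases have only polynomially many factors of length $l$, and they all avoid some word $f$.

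Assume, for a contradiction, that all pumpable pairs satisfy $\alpha\le\beta$. Applying Ramsey's theorem to the staircases of $r$ gives a realizable pair with $\alpha\in F$ and $\beta\notin F$. Among the realizable pairs with $\alpha\not\le\beta$, call those *critical* for which $M\beta M$ is maximal under inclusion.

*Claim. If $(\alpha,\beta)$ is critical, then there are $\lambda\in\beta M$ and a realizable pair $(\alpha',\beta')$ with $\alpha\le\lambda\alpha'$ and $\beta=\lambda\beta'$.*

By stability and maximality,
$$(\alpha_1,\beta_1)\text{ realizable},\quad\beta\in\beta_1M,\quad\beta_1\notin\beta M\qquad\text{imply}\qquad\alpha_1\le\beta_1.\tag{3}$$
Consider realizations of $(\alpha,\beta)$ of unbounded height. Below, "we may assume" means that we pass to homogeneous subfamilies by Ramsey's theorem, and then to a sequence of these, still of unbounded height, that all carry the same colours.

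For $i<j$, let $c(i,j)$ be the length of the shortest prefix of $(x_i,y_j)$ whose value lies in $\beta M$. We may assume that comparing $c(i,j)$ with $c(i',j')$ has the same outcome for all $i<j<i'<j'$. By exchanging $A$ and $B$ if necessary, the outcome is "$=$" or "$<$".

*Case 1: the outcome is "$=$".* After dropping the last two indices, $c(i,j)$ is a constant $c$ within each realization. If $c=0$, take $\lambda=1$ and $(\alpha',\beta')=(\alpha,\beta)$. Otherwise, we may assume that all $x_i$ have the same $c$-th letter, and likewise all $y_i$. Let $\gamma$ be the value of this pair of letters. We may also assume that the parts before it realize a pair $(\alpha_1,\beta_1)$, and that the parts after it realize a pair $(\alpha',\beta')$. By (3), $\alpha_1\le\beta_1$. Thus $\lambda=\beta_1\gamma$ is as claimed.

*Case 2: the outcome is "$<$".* Put $c_p=c(2p-1,2p)$, keep only the words with even indices, and renumber $2i$ as $i$. The *cuts* $c_p$ increase with $p$. Moreover, $c(i,j)>c_p$ if $p<i<j$, and $c(i,j)<c_p$ if $i<j<p$.

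We may assume that the value of the part of $(x_i,y_j)$ before $c_p$, after $c_p$, or between $c_p$ and $c_q$ depends only on the relative order of the indices involved. In particular, the following are well defined.

- For $p<i<j$, the parts of $(x_i,y_i)$ and $(x_i,y_j)$ before $c_p$ have values $\alpha_1$ and $\beta_1$.
- For $i<j<p$, their parts after $c_p$ have values $\alpha'$ and $\beta'$, and the part of $(x_i,y_j)$ before $c_p$ has value $\lambda$.
- For $p<i<q$, the part of $(x_i,y_i)$ between $c_p$ and $c_q$ has value $\delta$.

Both $(\alpha_1,\beta_1)$ and $(\alpha',\beta')$ are realizable. We have $\lambda\in\beta M$, $\beta_1\notin\beta M$, and $\beta=\lambda\beta'$. By (3), $\alpha=\alpha_1\delta\alpha'\le\beta_1\delta\alpha'$. The claim follows once we show that $(\beta_1\delta\alpha',\lambda\alpha')$ is pumpable.

Let $(x^-,y^-)$, $(x^0,y^0)$, and $(x^+,y^+)$ be the parts between $c_2$ and $c_4$ of $(x_1,y_1)$, $(x_3,y_3)$, and $(x_5,y_6)$, respectively. Let $(x^\triangleleft,y^\triangleleft)$ be the part of $(x_5,y_6)$ before $c_2$, which has value $\beta_1$. Let $(x^\triangleright,y^\triangleright)$ be the part of $(x_1,y_1)$ after $c_4$, which has value $\alpha'$. Write $\eta^{st}=\eta(x^s,y^t)$ for $s,t\in\{+,0,-\}$. Splitting parts at cuts, with the indices ordered as shown, gives
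$$\begin{aligned}
\beta_1\eta^{++}&=\beta_1 &&(p<q<i<j),\\
\eta^{--}\alpha'&=\alpha' &&(i=j<p<q),\\
\eta^{0+}\eta^{-+}&=\eta^{0+} &&(p<i<q<q'<j),\\
\beta_1\eta^{0+}\eta^{-0}&=\lambda &&(p<i<q<j<q').
\end{aligned}$$
For the words (2), equal indices therefore give $\beta_1(\eta^{++})^{i-1}\delta(\eta^{--})^{h-i}\alpha'=\beta_1\delta\alpha'$, and indices $i<j$ give
$$\beta_1(\eta^{++})^{i-1}\eta^{0+}(\eta^{-+})^{j-i-1}\eta^{-0}(\eta^{--})^{h-j}\alpha'=\lambda\alpha' .$$
This proves the claim.

Apply the claim to a critical pair $(\alpha,\beta)$. Then $\alpha'\not\le\beta'$, since otherwise $\alpha\le\beta$. As $M\beta'M\supseteq M\beta M$, the two ideals are equal and $(\alpha',\beta')$ is critical. The mirror image of the claim gives $\rho\in M\beta'$ and a realizable pair $(\alpha'',\beta'')$ with
$$\alpha\le\lambda\alpha''\rho,\qquad\beta=\lambda\beta''\rho .$$
By stability, $\beta'\in M\beta$, and hence $\rho\in M\beta$. Since also $\lambda\in\beta M$, there is a $\gamma$ with $\beta\gamma\beta=\beta$. It satisfies $\beta\gamma\lambda=\lambda$ and $\rho\gamma\beta=\rho$. Put $\xi=\rho\gamma\lambda$ and $\iota=\beta''\xi$. Then
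$$\lambda\iota=\lambda,\qquad\xi\beta''\rho=\rho,\qquad\iota^2=\iota .$$

The pair $(\alpha''\xi,\iota)$ is realizable, as one may append a fixed word of value $\xi$. Take a realization of height 3. In (2), use $x_2$ for $x^0$ and $x_1$ for the other four $x$-words. Use $y_2$ for $y^0$ and $y_3$ for the other four $y$-words. Since $\eta(x_1,y_2)=\eta(x_1,y_3)=\eta(x_2,y_3)=\iota$, this shows that $(\iota\alpha''\xi\iota,\iota)$ is pumpable.

Hence $\iota\alpha''\xi\iota\le\iota$. Multiplying by $\lambda$ on the left and by $\beta''\rho$ on the right yields $\lambda\alpha''\rho\le\beta$. So $\alpha\le\beta$, a contradiction. □

## 6 Conclusion

We classified the membership problem for relational patterns according to the relations they use. Every dependency between variables that cannot be replaced by types is NP-hard, and it stays so under every relaxation that retains some dependency. Unless P = NP, an efficient exact membership test for a learner must therefore restrict the patterns or the words. Choosing milder relations is not enough. Once the word length or the number of variables is small, however, the choice of relations matters, and $\epsilon$-separability and bounded staircases describe how.

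Three cases are not settled here. Our parameterized lower bounds use additional types, and Proposition 11 shows that the boundary for the word length moves without them. For relations that are not automatic, Theorem 12 and Lemma 13 do not cover all cases of unbounded staircases. Finally, Lemma 6 uses variables that range over $\Sigma^*$ or $\Sigma^+$. If every variable has to carry a more restrictive type, further tractable cases appear, for instance when each type contains words of only one length.
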